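# Order-optimal online distributed NE seeking for strongly monotone games with arbitrary delays and no time stamps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies Nash equilibrium tracking in online games over strongly connected directed networks. The games are strongly monotone and Lipschitz, with compact feasible sets and bounded gradients. Exact gradients reach the players after arbitrary unknown delays, in any order and without time stamps. A distributed algorithm is shown to have dynamic regret of order $\min_{\lambda\ge0}\{\lambda p+|\{t\le T:\sigma_t+D>\lambda\}|\}$. Here $p$ is the normalized path length of the equilibria, $D$ is the network diameter, and $\sigma_t$ is the largest number of gradients that a player is awaiting at time $t$. The algorithm uses $D$ and the monotonicity and Lipschitz constants, but not $p$, $T$, or a delay bound. For $p\ge2$, and under two mild conditions on the constants of the game class, a lower bound of the same order holds on every network and for every pattern of arrival counts. With bounded delays and path length $\mathcal O(T^\theta)$, the known rate $\mathcal O(T^{(5+\theta)/6})$ improves to $\mathcal O(T^\theta)$, with no condition on the gradient variation.

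**KEYWORDS**

noncooperative games; Nash equilibrium; online distributed algorithm; arbitrary delays; minimax dynamic regret

Distributed Nash equilibrium (NE) seeking asks self-interested players to reach an equilibrium from private cost information and messages exchanged with neighbors. For a fixed strongly monotone game, linearly convergent algorithms are available [1]. When the costs change and are disclosed only after the decisions, the equilibrium has to be tracked, and performance is measured by dynamic regret [2–3].

Fixed feedback delays in such games are treated in Refs. [4–5], and time-varying delays in aggregative games in Ref. [6]. The closest work is that of Su et al. [7], whose model is adopted here. It allows unknown delays that depend on both the player and the time. If the delays are bounded, and both the NE path length $\phi_T$ and the pseudo-gradient variation $\vartheta_T$ are $\mathcal O(T^\theta)$, a learning rate tuned to $\theta$ gives regret $\mathcal O(T^{(5+\theta)/6})$. No lower bound is given there.

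Bounds linear in a path length are known when there are no delays and the joint decision is observed, both for optimization [8] and for variational inequalities and games [9–10]. Learning in fixed games under unbounded delays is studied in Refs. [11–12]. For a single learner with convex losses and arbitrary comparators, the dynamic regret under delays has order $\sqrt{(1+\text{path length})(T+\text{total delay})}$, up to logarithms [13–14]. Static regret bounds in terms of the number of missing gradients are known for decentralized optimization [15]. These results do not determine the optimal regret in the model of Ref. [7]. In that model, different players hold gradients of different games, and they cannot tell which gradients are outdated.

In this paper, the optimal order of the regret is determined. The contributions, all under Assumptions 1 and 2 below, are as follows.

1) An algorithm is given whose regret is bounded for every delay schedule, including unbounded ones (Theorem 1). The bound does not involve $\vartheta_T$, and it is $\mathcal O(T^\theta)$ in the setting of Ref. [7]. The players share an initial profile and know the network diameter. If the monotonicity and Lipschitz constants are unknown, only an arbitrarily slowly growing factor is lost.

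2) A lower bound of the same order is proved for every network and every pattern of arrival counts (Theorem 2). It requires a path budget of at least $2C_M$, together with $L\ge4\mu$ and $L_J\ge2\mu C_M$ in the notation of Assumption 2. The ratio of the two bounds depends only on $L/\mu$ and $L_J/(\mu C_M)$. A necessary and sufficient condition for sublinear regret follows (Theorem 3).

3) Algorithms that use only the number and the mean of the arriving gradients, as the one in Ref. [7] does, cannot attain this order uniformly in the dimension. With delays at most 2 and path budget $P\in[1,T]$, they incur regret $\Omega(T^{1/4}P^{3/4})$ in dimension $\mathcal O(\sqrt{T/P})$ (Theorem 4).

Several ingredients come from earlier work. The passage from contraction to a path-length bound follows Refs. [8–9]. Deleting the vectors of largest norm is the comparative gradient elimination rule of Byzantine-tolerant learning [16], which is applied here to projected steps to neutralize outdated feedback. Waiting for a network-wide confirmation is a standard synchronization device [17]. Bounds that trade a delay threshold against the number of rounds exceeding it appear for bandits in Ref. [18]. Repeating a cost while its feedback is withheld is the lower-bound idea of Ref. [19].

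**Notations:** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathcal P_X$ is the Euclidean projection onto $X$. Vectors are stacked by $\mathrm{col}(\cdot)$, and $|S|$ is the number of elements of $S$. The symbol $\nabla J_{i,t}$ always means the gradient in the decision of player $i$. Expectation is written $\mathbb E$.

## 1 Preliminaries

### 1.1 Graph theory

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a directed graph $\mathcal G$. A message crosses one link per round. Let $d(j,i)$ be the length of a shortest path that carries messages from $j$ to $i$, and let $D=\max_{i,j}d(j,i)$. If $\mathcal G$ is strongly connected, then $1\le D\le N-1$.

To *flood* a list with one entry per player, each player sends all the entries it knows to its out-neighbors in every round. After $D$ rounds, every player knows the whole list.

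### 1.2 Problem formulation

Player $i$ has a feasible set $\mathcal M_i\subset\mathbb R^q$ and costs $J_{i,t}(x_i,x_{-i})$, $t=1,2,\dots$. Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_N$ and $F_t=\mathrm{col}(\nabla J_{1,t},\dots,\nabla J_{N,t})$.

At the start of round $t$, player $i$ chooses a decision $x_{i,t}\in\mathcal M_i$, an estimate $\hat x_{-i,t}$ of the other decisions, and an outgoing message. At the end of the round, it receives the messages of its in-neighbors and the unordered multiset

$$\{\nabla J_{i,k}(x_{i,k},\hat x_{-i,k}):k\in\mathcal T_{i,t}\},\qquad \mathcal T_{i,t}=\{k\ge1:k+\tau_{i,k}-1=t\}.$$

The indices $k$ are not disclosed. The *schedule* of delays $\tau_{i,k}\in\{1,2,\dots\}\cup\{\infty\}$ is arbitrary.

**Assumption 1:** The graph $\mathcal G$ is strongly connected.

**Assumption 2:** There are positive constants $C_M,L_J,L,\mu$ such that, for all $i$ and $t$:

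1) $\mathcal M_i$ is nonempty, compact, and convex, with diameter at most $C_M$.

2) $J_{i,t}$ is differentiable and convex in $x_i$, and $\|\nabla J_{i,t}\|\le L_J$ on $\mathcal M$.

3) $F_t$ is $L$-Lipschitz on $\mathcal M$.

4) $\langle F_t(x)-F_t(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathcal M$.

Put $\kappa=L/\mu\ge1$. Under Assumption 2, the game of round $t$ has a unique NE $x_t^*$. It satisfies $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\mathcal M$, or equivalently [20]

$$x_t^*=\mathcal P_{\mathcal M}\big(x_t^*-\alpha F_t(x_t^*)\big)\quad\text{for every }\alpha>0.\tag{1}$$

**Definition 1:** Let $y_1\in\mathcal M$ be an initial profile known to all players. The dynamic regret of player $i$ and the path length are

$$R_{i,T}=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad P_T=\|y_1-x_1^*\|+\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.$$

**Definition 2:** The *arrival pattern* of a schedule is the array of counts $(|\mathcal T_{i,t}|)_{i,t}$. The *backlog* of player $i$ at the start of round $t$ is

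$$\sigma_{i,t}=|\{k<t:k+\tau_{i,k}>t\}|=t-1-\sum_{s<t}|\mathcal T_{i,s}|.\tag{2}$$

With $\sigma_t=\max_i\sigma_{i,t}$, define for $\lambda,p\ge0$

$$B_T(\lambda)=|\{t\le T:\sigma_t+D>\lambda\}|,\qquad \Lambda_T(p)=\min_{\lambda\ge0}\{\lambda p+B_T(\lambda)\}.\tag{3}$$

By Eq. (2), each player knows its own backlog, and $\Lambda_T$ depends on the schedule only through the arrival pattern. The minimum in Eq. (3) is attained at an integer, since $B_T(\lambda)=B_T(\lfloor\lambda\rfloor)$. A backlog grows by at most one per round, so

$$\sigma_1=0,\qquad \sigma_{t-j}\ge\sigma_t-j\quad(0\le j<t).\tag{4}$$

**Remark 1:** The regret and the assumptions are those of Ref. [7], where the uniform gradient bound $L_J$ is also used. The Lipschitz condition is stated there for each block of $F_t$, which changes $L$ by a factor of at most $\sqrt N$. The path length $\phi_T$ of Ref. [7] omits the initial distance, so $P_T\le\phi_T+\sqrt NC_M$.

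## 2 Main results

Algorithm 1 runs in epochs. Throughout epoch $m$, the players hold a common profile $y_m$. Each received gradient is converted into a projected step, called a residual. At most $\sigma_{i,t_m}$ of the residuals of player $i$ stem from earlier epochs. The player cannot identify them, so it deletes that many residuals of largest norm. The epoch ends once it is long compared with every player's backlog.

---

**Algorithm 1** Online distributed seeking with trimmed residuals (player $i$)

**Input:** Common profile $y_1\in\mathcal M$; diameter $D$; learning rates $\alpha_m>0$; tolerances $\gamma_m\in(0,1]$. Set $t_1=1$.

**Output:** $x_{i,t}$, $t=1,2,\dots$

For each epoch $m=1,2,\dots$, starting in round $t_m$:

1. In every round of the epoch, set $(x_{i,t},\hat x_{-i,t})=y_m$. Convert each received gradient $g$ into the residual $y_{i,m}-\mathcal P_{\mathcal M_i}(y_{i,m}-\alpha_mg)$.
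2. For $\ell=D,2D,\dots$, do the following, beginning at the start of round $t_m+\ell$.
   - Test whether
   $$4\sigma_{i,t_m}+\sigma_{i,t_m+\ell}\le\gamma_m\ell/4.\tag{5}$$
   - If the test fails, set $z_i=\text{veto}$.
   - If it holds, take the residuals of the gradients received in rounds $t_m,\dots,t_m+\ell-1$ and delete $\sigma_{i,t_m}$ of largest norm. Let $\hat v_i$ be the sum of the others divided by $\ell$, and set $z_i=y_{i,m}-\hat v_i/2$.
   - Flood $(z_1,\dots,z_N)$ in rounds $t_m+\ell,\dots,t_m+\ell+D-1$.
   - If no entry is a veto, end the epoch with $\ell_m=\ell$, $t_{m+1}=t_m+\ell+D$, and $y_{m+1}=\mathrm{col}(z_1,\dots,z_N)$.

---

All players see the same flooded list, so they agree on $t_m$ and $y_m$. An epoch may last forever. When test (5) holds, Eq. (2) shows that $\ell-\sigma_{i,t_m+\ell}\in[0,\ell]$ residuals are retained. Hence $z_i$ is a convex combination of $y_{i,m}$ and other points of $\mathcal M_i$, and all decisions are feasible. A message contains at most $N$ vectors or vetoes, which is the same order of size as in Ref. [7].

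The first lemma shows that the error left after trimming is controlled by the current epoch alone, however old the outdated gradients are.

**Lemma 1:** For a completed epoch $m$, put $\ell=\ell_m$, $W=\{t_m,\dots,t_m+\ell-1\}$, $\hat v=\mathrm{col}(\hat v_1,\dots,\hat v_N)$, and

$$v_k=y_m-\mathcal P_{\mathcal M}\big(y_m-\alpha_mF_k(y_m)\big),\quad k\in W.$$

Then

$$\Big\|\hat v-\frac1\ell\sum_{k\in W}v_k\Big\|^2\le\frac{\gamma_m}{4\ell}\sum_{k\in W}\|v_k\|^2.\tag{6}$$

**Proof:** Fix $i$. Call a gradient received during $W$ *fresh* if it was generated in $W$, and *stale* otherwise. Since $\mathcal M$ is a product, the fresh gradient of round $k$ has residual $v_{i,k}$, the $i$th block of $v_k$.

Let $U\subset W$ be the set of rounds whose gradients do not arrive during $W$. Let $Q\subset W\setminus U$ be the set of rounds whose residuals are deleted. Then $|U|\le\sigma_{i,t_m+\ell}$ and $|Q|\le\sigma_{i,t_m}$.

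There are at most $\sigma_{i,t_m}$ stale residuals, and exactly $\sigma_{i,t_m}-|Q|$ of them are deleted. So at most $|Q|$ stale residuals are retained. No retained residual is longer than a deleted one. The norms of the retained stale residuals therefore sum to at most $\sum_{k\in Q}\|v_{i,k}\|$. With the Cauchy–Schwarz inequality, this gives

$$\Big\|\ell\hat v_i-\sum_{k\in W}v_{i,k}\Big\|\le\sum_{k\in U}\|v_{i,k}\|+2\sum_{k\in Q}\|v_{i,k}\|\le\sqrt{|U|+4|Q|}\,\Big(\sum_{k\in W}\|v_{i,k}\|^2\Big)^{1/2}.$$

By test (5), $|U|+4|Q|\le\gamma_m\ell/4$. Squaring, summing over $i$, and dividing by $\ell^2$ proves Eq. (6). $\square$

The second lemma shows that each epoch contracts the tracking error.

**Lemma 2:** Under Assumptions 1 and 2, suppose that epoch $m$ is completed and

$$\gamma_m\le2\mu\alpha_m-L^2\alpha_m^2.\tag{7}$$

Put $e_m=\|y_m-x_{t_m}^*\|$ and $\pi_m=\sum_{t=t_m}^{t_{m+1}-1}\|x_{t+1}^*-x_t^*\|$. Then

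$$e_{m+1}\le(1-\gamma_m/8)\,e_m+\tfrac52\pi_m.\tag{8}$$

**Proof:** Keep the notation of Lemma 1, and write $\gamma=\gamma_m$, $\rho=\sqrt{1-\gamma}$, and $a=y_m-x_{t_m}^*$. For $k\in W$, Eq. (1), nonexpansiveness of the projection, and Assumption 2 give

$$\|y_m-v_k-x_k^*\|^2\le(1-2\mu\alpha_m+L^2\alpha_m^2)\|y_m-x_k^*\|^2\le\rho^2\|y_m-x_k^*\|^2.$$

Since $\|x_k^*-x_{t_m}^*\|\le\pi_m$, it follows that $\|a-v_k\|\le\rho\|a\|+2\pi_m$. Let $w_k$ be the projection of $v_k$ onto the ball with center $a$ and radius $\rho\|a\|$. Then $\|w_k-v_k\|\le2\pi_m$, and

$$\Big\|a-\frac{w_k}2\Big\|^2+\frac{\|w_k\|^2}4=\frac{\|a\|^2+\|a-w_k\|^2}2\le\Big(1-\frac\gamma2\Big)\|a\|^2.$$

Put $\bar w=\ell^{-1}\sum_{k\in W}w_k$ and $V=(\ell^{-1}\sum_{k\in W}\|w_k\|^2)^{1/2}$. Averaging over $k$ and using convexity yields

$$\|a-\bar w/2\|^2+(V/2)^2\le(1-\gamma/2)\|a\|^2.\tag{9}$$

By Lemma 1 and Minkowski's inequality,

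$$\|\hat v-\bar w\|\le\frac{\sqrt\gamma}2(V+2\pi_m)+2\pi_m\le\frac{\sqrt\gamma}2V+3\pi_m.$$

Now $y_{m+1}-x_{t_m}^*=a-\hat v/2$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and Eq. (9) give

$$\|y_{m+1}-x_{t_m}^*\|\le\Big\|a-\frac{\bar w}2\Big\|+\frac{\sqrt\gamma}2\cdot\frac V2+\frac32\pi_m\le\sqrt{\Big(1+\frac\gamma4\Big)\Big(1-\frac\gamma2\Big)}\,e_m+\frac32\pi_m.$$

Finally, $(1+\gamma/4)(1-\gamma/2)\le1-\gamma/4\le(1-\gamma/8)^2$ and $\|x_{t_{m+1}}^*-x_{t_m}^*\|\le\pi_m$. This proves Eq. (8). $\square$

The third lemma charges long epochs to rounds with a large backlog.

**Lemma 3:** Fix $T$ and an integer $\lambda\ge D$. Call round $t$ *congested* if $\sigma_t+D>\lambda$. For an epoch with $t_m\le T$, let $n_m$ be the number of its rounds up to $T$, and let $b_m$ be the number of those that are congested. Put $b_0=0$. Then

$$n_m\le(22\lambda+16b_{m-1}+b_m)/\gamma_m.\tag{10}$$

**Proof:** It is first shown that

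$$\sigma_{t_m}\le\lambda+b_{m-1}.\tag{11}$$

This is clear for $m=1$. For $m\ge2$, every player passed test (5) in round $t_m-D$. Hence

$$\sigma_{t_m}\le\sigma_{t_m-D}+D\le\ell_{m-1}+D=t_m-t_{m-1}.$$

The rounds $t_m-j$ with $1\le j\le\sigma_{t_m}+D-\lambda-1$ therefore lie in epoch $m-1$, and they are congested by Eq. (4). Thus $b_{m-1}\ge\sigma_{t_m}+D-\lambda-1$, which implies Eq. (11).

Put $H=4(4\sigma_{t_m}+\lambda)/\gamma_m$. Split the $n_m$ rounds into $r=\lceil n_m/D\rceil$ consecutive frames of $D$ rounds, the last possibly shorter. For $j\le r-2$, some player failed the test with $\ell=jD$, since otherwise the epoch would have at most $(r-1)D<n_m$ rounds. If also $jD\ge H$, this failure gives

$$\sigma_{t_m+jD}>\gamma_mjD/4-4\sigma_{t_m}\ge\lambda.$$

By Eq. (4), every round of frame $j$ is then congested. The frames with $jD<H$ contain at most $H$ rounds, and the last two frames contain at most $2D\le2\lambda$ rounds. Hence $n_m\le H+b_m+2\lambda$. Together with Eq. (11) and $\gamma_m\le1$, this proves Eq. (10). $\square$

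These lemmas lead to the following regret bound.

**Theorem 1:** Let Assumptions 1 and 2 hold. For every delay schedule, every $T$, and every player $i$, Algorithm 1 has the following properties.

1) With $\alpha_m=\mu/L^2$ and $\gamma_m=\kappa^{-2}$,

$$R_{i,T}\le462\,\kappa^4L_JC_M\,\Lambda_T(P_T/C_M).\tag{12}$$

Moreover, the joint decision $x_t$ satisfies, for every $c>0$,

$$\sum_{t=1}^T\min\{c,\|x_t-x_t^*\|\}\le462\,\kappa^4c\,\Lambda_T(P_T/c).\tag{13}$$

2) Let $1\le\omega_1\le\omega_2\le\cdots$ be any sequence tending to infinity. With $\alpha_m=\omega_m^{-1}$ and $\gamma_m=\omega_m^{-2}$, which do not depend on $\mu$ or $L$,

$$R_{i,T}\le462\,\omega_T^4L_JC_M\,\Lambda_T\big(P_T/C_M+m_0\sqrt N\big),\tag{14}$$

where $m_0$ is the first index with $\omega_{m_0}\ge\max\{1,L^2\}/\mu$.

**Proof:** Let $\bar m\le T$ be the number of epochs with $t_m\le T$. For the last of them, redefine $\pi_{\bar m}=\sum_{t=t_{\bar m}}^{T-1}\|x_{t+1}^*-x_t^*\|$. Then $e_1+\sum_{m\le\bar m}\pi_m=P_T$. In each round $t\le T$ of epoch $m$, one has $\|x_t-x_t^*\|\le e_m+\pi_m$.

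1) Put $\gamma=\kappa^{-2}$. Condition (7) holds with equality. Summing Eq. (8) over $m<\bar m$ gives $\frac\gamma8\sum_{m\le\bar m}e_m\le e_1+\frac52\sum_{m\le\bar m}\pi_m$, and therefore

$$\sum_{m\le\bar m}(e_m+\pi_m)\le21P_T/\gamma.\tag{15}$$

Let $\lambda\ge D$ be an integer. Since $\sum_{m\le\bar m}b_m=B_T(\lambda)$, Lemma 3 and Eq. (15) give

$$\begin{aligned}\sum_{t=1}^T\min\{c,\|x_t-x_t^*\|\}&\le\sum_{m\le\bar m}n_m\min\{c,e_m+\pi_m\}\\&\le\frac{22\lambda}\gamma\sum_{m\le\bar m}(e_m+\pi_m)+\frac{17c}\gamma B_T(\lambda)\\&\le\frac{462}{\gamma^2}\big(\lambda P_T+cB_T(\lambda)\big).\end{aligned}\tag{16}$$

For $\lambda<D$, one has $B_T(\lambda)=T$, so the final bound holds trivially. Minimizing over $\lambda$ proves Eq. (13). The $t$th term of $R_{i,T}$ is at most $L_J\|x_{i,t}-x_{i,t}^*\|\le L_J\min\{C_M,\|x_t-x_t^*\|\}$. Taking $c=C_M$ proves Eq. (12).

2) For $m\ge m_0$, one has $2\mu\alpha_m-L^2\alpha_m^2\ge\mu\alpha_m\ge\gamma_m$, so condition (7) holds. Put $\gamma=\omega_T^{-2}$, so that $\gamma_m\ge\gamma$ for $m\le\bar m$. Use $e_m\le\sqrt NC_M$ for $m\le m_0$, and sum Eq. (8) over $m_0\le m<\bar m$. This yields Eq. (15) with $P_T+m_0\sqrt NC_M$ in place of $P_T$. The computation in Eq. (16) then proves Eq. (14). $\square$

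**Remark 2:** Theorem 1 holds for each realization, so the costs and delays may be chosen adaptively. The network enters only through the time needed for flooding. Any known upper bound on the diameter, such as $N-1$, may therefore replace $D$ in both the algorithm and Eq. (3).

The next result shows that $\Lambda_T$ is the correct order. Every arrival pattern is produced by an *in-order* schedule, in which the $k$th gradient to reach a player is the one generated in round $k$. This schedule exists because at most $t$ gradients reach a player by the end of round $t$.

**Theorem 2:** Fix a network satisfying Assumption 1, an arrival pattern, a horizon $T$, and constants with $L\ge4\mu$, $L_J\ge2\mu C_M$, and $p\ge2$. Let $\mathcal M_j=[-C_M/2,C_M/2]$ for all $j$, let $y_1=0$, and let $i$ be a player with $d(j_0,i)=D$ for some $j_0$. For every possibly randomized distributed algorithm, there is a game satisfying Assumption 2 with $P_T\le pC_M$ such that, under the in-order schedule,

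$$\mathbb ER_{i,T}\ge\frac{\mu C_M^2}{28}\Lambda_T(p).\tag{17}$$

This holds even if the schedule and $p$ are known, messages have unlimited size, and each feedback item is the entire time-stamped cost function.

**Proof:** *Step 1: intervals without information.* For $t\le T$, let

$$I_t=\{k\ge1:t-\max\{\sigma_t,D\}\le k\le t\}.$$

If $\sigma_t\ge D$, let $j(t)$ be a player whose backlog in round $t$ is $\sigma_t$. At the start of round $t$, this player has feedback only from the rounds before $t-\sigma_t$. If $\sigma_t<D$, let $j(t)=j_0$. Feedback on $J_{j_0,k}$ cannot affect player $i$ before round $k+1+D$. In both cases, the decisions of player $i$ up to round $t$ do not depend on the costs $J_{j(t),k}$ with $k\ge\min I_t$.

*Step 2: selection of intervals.* Put $n=\lfloor p/\sqrt2\rfloor$, so that $n\ge1$ and $p\le3n$. For an integer $\lambda\ge0$, build a family $\mathcal F_\lambda$ by scanning $t=T,T-1,\dots,1$. Select $I_t$ whenever $\sigma_t+D>\lambda$ and $t$ is not yet covered. The selected intervals are disjoint, and their total size is at least $B_T(\lambda)$. Each of them, except possibly the last, has size greater than $\max\{\sigma_t,D\}\ge(\lambda+1)/2$.

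Let $\lambda$ be the smallest nonnegative integer with $|\mathcal F_\lambda|\le n$. If $\lambda\ge1$, then $\mathcal F_{\lambda-1}$ has more than $n$ members, and its first $n$ members have total size at least $n\lambda/2\ge\lambda p/6$. Hence there are $r\le n$ disjoint intervals $I_{s_1},\dots,I_{s_r}$, with $s_1<\dots<s_r$, whose total size $S$ satisfies

$$S\ge\max\{B_T(\lambda),\lambda p/6\}\ge\frac{\lambda p+B_T(\lambda)}7\ge\frac{\Lambda_T(p)}7.\tag{18}$$

*Step 3: the game.* Let $\xi_1,\dots,\xi_r$ be independent and uniform on $\{\pm C_M/2\}$. Stage $l$ starts in round $\min I_{s_l}$ and lasts until the next stage starts, if there is one. During stage $l$, with $j=j(s_l)$, set

$$J_{j,t}=\mu(x_j-\xi_l)^2,\qquad J_{i,t}=\mu(x_i-x_j)^2\ \text{ if }i\ne j.$$

Every other player $j'$ has cost $\mu x_{j'}^2$, and so does every player before stage 1.

The Jacobian of $F_t/(2\mu)$ is the identity with at most one additional off-diagonal entry $-1$. Thus $F_t$ is $\mu$-strongly monotone and $4\mu$-Lipschitz. All gradients are bounded by $2\mu C_M$. The NE is $0$ before stage 1. In stage $l$, it has $x_i^*=x_j^*=\xi_l$ and all other entries zero. It moves at most $r$ times, by at most $\sqrt2C_M$ each time, so $P_T\le pC_M$.

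For $t\in I_{s_l}$, Step 1 shows that $x_{i,t}$ is independent of $\xi_l$. The expected regret of that round is therefore $\mu\,\mathbb E(x_{i,t}-\xi_l)^2\ge\mu C_M^2/4$. All other rounds have nonnegative regret. By Eq. (18), inequality (17) holds on average over the signs, and hence for some fixed choice of them. $\square$

Fix the network, the arrival pattern, and the constants of Assumption 2. Define the minimax regret $\mathcal R_T(p)$ as the infimum over algorithms of the worst value of $\max_i\mathbb ER_{i,T}$. The worst case is taken over all games and initial profiles with $P_T\le pC_M$ and all schedules with the given pattern. Theorems 1 and 2 give its order and the exact condition for sublinear regret.

**Theorem 3:** Let Assumptions 1 and 2 hold.

1) If $L\ge4\mu$, $L_J\ge2\mu C_M$, and $p\ge2$, then

$$\frac{\mu C_M^2}{28}\Lambda_T(p)\le\mathcal R_T(p)\le462\,\kappa^4L_JC_M\Lambda_T(p).\tag{19}$$

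For such constants and budgets $p_T\ge2$, one has $\mathcal R_T(p_T)=o(T)$ if and only if

$$|\{t\le T:\sigma_t+D>\varepsilon T/p_T\}|=o(T)\quad\text{for every }\varepsilon>0.\tag{20}$$

2) With $\sigma_{\max}=\max_{t\le T}\sigma_t$ and $S_T=\sum_{t\le T}\sigma_t$, every $p>0$ satisfies

$$\Lambda_T(p)\le Dp+\min\big\{\sigma_{\max}p,\ 2\sqrt{pS_T}\big\}.\tag{21}$$

In particular, if all delays are at most $\tau_{\max}$ and $\phi_T=\mathcal O(T^\theta)$ with $0\le\theta<1$, then Algorithm 1 with the parameters of Theorem 1.1) has $R_{i,T}=\mathcal O((D+\tau_{\max})T^\theta)$.

**Proof:** 1) Since $\Lambda_T$ is nondecreasing, Eq. (19) follows from Eqs. (12) and (17). It remains to show that condition (20) is equivalent to $\Lambda_T(p_T)=o(T)$.

If condition (20) holds, the choice $\lambda=\varepsilon T/p_T$ gives $\Lambda_T(p_T)\le\varepsilon T+o(T)$ for every $\varepsilon>0$. Conversely, suppose that $\Lambda_T(p_T)=o(T)$, and let $\lambda_T$ attain the minimum in Eq. (3). For large $T$, one has $\lambda_T\le\varepsilon T/p_T$. Hence $B_T(\varepsilon T/p_T)\le B_T(\lambda_T)=o(T)$.

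2) The choice $\lambda=D+\sigma_{\max}$ gives the first bound, and it also covers the case $S_T=0$. Otherwise, use $B_T(D+h)\le S_T/h$ with $h=\sqrt{S_T/p}$. The last claim follows from Eq. (12), Remark 1, and $\sigma_{\max}\le\tau_{\max}-1$. $\square$

**Remark 3:** Compared with Theorem 2 of Ref. [7], the exponent falls from $(5+\theta)/6$ to $\theta$. The hypothesis on $\vartheta_T$ is removed, and $\theta$ need not be known. Knowledge of $\mu$ and $L$ is not the source of the gain: the choice $\omega_m=(1+\ln m)^{1/4}$ in Eq. (14) gives $\mathcal O(T^\theta\ln T)$ without it. By Theorem 2, time stamps and full cost functions can improve $\mathcal R_T(p)$ only by a constant factor in the range covered by Eq. (19).

Algorithm 1 projects each gradient before averaging. The last theorem shows that access to the individual gradients is needed. Call an algorithm *mean-based* if each player uses only the number and the mean of the gradients that arrive in each round, together with messages. The algorithm of Ref. [7] is mean-based.

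**Theorem 4:** Let $T\ge9$, $1\le P\le T$, and $K=\lceil2\sqrt{T/P}\rceil$. On any network satisfying Assumption 1, there are feasible sets in dimension $q=2K$ and a schedule with delays at most 2 with the following property. For every possibly randomized mean-based algorithm, some game satisfies Assumption 2 with $\mu=L=C_M=1$ and $L_J=4$, has $P_T\le P$ for $y_1=0$, and gives

$$\mathbb ER_{1,T}\ge\tfrac1{11}T^{1/4}P^{3/4}.\tag{22}$$

**Proof:** Note that $2\le K\le3\sqrt{T/P}\le T$. Put $h=K^{-3/2}$ and $w=K^{-5/2}$. Let $\Delta$ be the triangle with vertices $(h,0)$ and $(0,\pm w)$. Every player has the feasible set $\Delta^K$, whose diameter is at most $2h\sqrt K=2/K\le1$.

Player 1 has cost $\frac12\|x_1-c_t\|^2$, and each other player $j$ has cost $\frac12\|x_j\|^2$. Delays are 2 in odd rounds and 1 in even rounds, so the two gradients of each pair of rounds arrive together.

Split time into blocks of $K$ pairs. For each block, draw new independent fair bits $\xi_1,\dots,\xi_K$. In round $t$ of the $l$th pair of the block, define the $j$th planar component of $c_t$ by

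$$c_t^j=\begin{cases}(h+\delta_{jl},\,0),&\xi_j=1,\\ \big(h-\delta_{jl},\,(-1)^t(w+h^2/w)\big),&\xi_j=0,\end{cases}$$

where $\delta_{jl}$ is the Kronecker delta.

Checking the three vertices shows that $(1,0)$ is an outer normal of $\Delta$ at $(h,0)$. It also shows that $(-1,0)$ and $(h,\pm h^2/w)$ are outer normals at $(0,\pm w)$. Hence the $j$th component of $x_{1,t}^*=\mathcal P_{\Delta^K}(c_t)$ is $(h,0)$ if $\xi_j=1$, and $(0,(-1)^tw)$ if $\xi_j=0$.

For $x_1\in\Delta^K$, the gradient satisfies

$$\|x_1-c_t\|\le1+\|x_{1,t}^*-c_t\|\le2+\sqrt{K(h^2+h^4/w^2)}=2+\sqrt{1+K^{-2}}\le4.$$

Within a block, the NE moves by at most $2w\sqrt K=2/K^2$ per round. There are $\lceil T/(2K)\rceil\le T/K$ blocks, and the start of each contributes at most $2/K$ to $P_T$. Thus $P_T\le4T/K^2\le P$.

The mean gradient of player 1 for a pair $(t-1,t)$ is $\frac12(x_{1,t-1}+x_{1,t}-c_{t-1}-c_t)$. In the $l$th pair, $c_{t-1}^j+c_t^j=(2h,0)$ for every $j\ne l$, whatever $\xi_j$ is. So nothing about $\xi_l$ is observed before the end of the $l$th pair, and both decisions of that pair are independent of $\xi_l$.

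By convexity, the regret of round $t$ is at least $\langle c_t-x_{1,t}^*,x_{1,t}^*-x_{1,t}\rangle$. Each of the outer normals above makes a nonnegative contribution to this inner product. Let $u$ be the first coordinate of the $l$th component of $x_{1,t}$. The normal $(1,0)$ contributes $h-u$ if $\xi_l=1$, and the normal $(-1,0)$ contributes $u$ if $\xi_l=0$. By independence, the expected regret of the round is at least $h/2$. On average over the bits,

$$\mathbb ER_{1,T}\ge\frac T2K^{-3/2}\ge\frac{T^{1/4}P^{3/4}}{2\cdot3^{3/2}}\ge\frac{T^{1/4}P^{3/4}}{11}.$$

Some fixed choice of the bits therefore satisfies Eq. (22). $\square$

**Remark 4:** On the same games, Eqs. (12) and (21) give $R_{1,T}\le1848(D+1)P$ for Algorithm 1. For $P=1$ and a fixed network, its regret is bounded, whereas every mean-based algorithm incurs $\Omega(T^{1/4})$.

## 3 Illustrative results

The bounds are evaluated analytically in four cases, with the parameters of Theorem 1.1). No numerical simulation is reported.

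**Electricity market game.** In the five-company example as stated in Ref. [7], $\nabla J_{i,t}=b_{i,t}+2c_ix_i-1$. The coefficients satisfy $|b_{i,t}|\le3.5$ and $2c_ix_i\ge24$ on the feasible intervals. All gradients are positive, so the NE is always the vector $(2,5,4,3,8)$ of lower endpoints, and $\phi_T=0$. Since $b_{1,t}=1.5\sin(t/2)$, the variation $\vartheta_T=\sum_{t\le T}\|F_t(x_t)-F_{t+1}(x_t)\|$ grows linearly. The bound of Ref. [7] is then at least linear in $T$ whenever $\tau_{\max}>1$. For bounded delays, Theorem 3 bounds the regret of Algorithm 1 independently of $T$.

**Constant delays.** Let all delays equal $\tau\le T$, so that $\sigma_t=\min\{t,\tau\}-1$. If $\lambda<(D+\tau-1)/2$, then every round $t\ge\tau/2$ is counted in $B_T(\lambda)$, and $B_T(\lambda)\ge T/2$. Hence

$$\tfrac12\min\{T,(D+\tau-1)p\}\le\Lambda_T(p)\le\min\{T,(D+\tau-1)p\}.$$

Under the conditions of Theorem 2, the rate $(D+\tau_{\max})T^\theta$ therefore cannot be improved while it is below $T$.

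**Outages.** Suppose that all delays equal 1, except in disjoint intervals of total length $H$, where gradients are held until the last round of the interval. Then $B_T(D)\le H$ and $\Lambda_T(p)\le Dp+H$. The outages add to the regret instead of multiplying the path length. For a single outage, the two simpler bounds in Eq. (21) would give terms of order $Hp$ and $H\sqrt p$.

**Heavy-tailed delays.** Suppose that each player's delays are independent, with $\Pr(\tau_{i,k}>s)\le s^{-a}$ for all integers $s\ge1$ and some $a\in(0,1)$. The mean delay may be infinite. By Eq. (2), $\sigma_{i,t}$ is a sum of independent indicators, with mean at most $\nu=T^{1-a}/(1-a)$ for $t\le T$. Hence $\mathbb E2^{\sigma_{i,t}}\le e^\nu$, and Jensen's inequality gives $\mathbb E\sigma_{\max}\le\log_2(NTe^\nu)$. On a fixed network, for a deterministic game sequence with $\phi_T=\mathcal O(T^\theta)$, it follows that $\mathbb ER_{i,T}=\mathcal O(T^{1-a+\theta})$. This is sublinear when $\theta<a$.

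## 4 Conclusions

This paper determined the order of the minimax dynamic regret of distributed NE seeking in strongly monotone Lipschitz games, for every strongly connected network and every pattern of arrival counts. In the parameter range of Theorem 2, that order is $\Lambda_T(p)$. It is attained without time stamps by projecting, trimming, and then averaging the received gradients. Mean-based algorithms cannot attain it uniformly in the dimension. Optimality is meant in the worst case over schedules with the same arrival counts, and an individual schedule may be easier. The sharp dependence on $\kappa$ and the exact minimax rate of mean-based algorithms are not settled here.
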